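# The Best Iterate of Stochastic Gradient Descent on Finite Sums: Exact Rates and Limit Laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how close the first $n$ iterates of stochastic gradient descent (SGD) come to the minimizer of a strongly convex average of finitely many smooth functions. The dimension $K$ is fixed, the step sizes are $c_1i^{-\gamma}$ with $0<\gamma<1$, the gradient noise is nondegenerate at the minimizer, and no iterate equals the minimizer. For $K\ge3$, the smallest distance and the smallest gradient norm have exact order $n^{-\alpha}$, where
$$\alpha=\frac\gamma2+\min\Big\{\frac1K,\frac{1-\gamma}{K-2}\Big\},$$
and we find their limit laws. This shows how far the best-iterate bounds of Martinoli, Seri and Corsi (2024) for SGD can be improved. We also obtain the exponent for $K=2$, and an example with $K=1$ in which the discreteness of the noise changes the exponent. The main tool is a local limit theorem that holds at every polynomial scale, although each iterate takes finitely many values.

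**Keywords:** stochastic approximation; best iterate; lower bounds; local limit theorem; extremal index.

## 1 Introduction

Many estimators minimize an average $F=N^{-1}\sum_kF_k$ and are computed by SGD. Guarantees for this algorithm are often stated for its best iterate. They bound the smallest gradient norm along the trajectory or, equivalently, the probability that the trajectory has not yet entered a region where the gradient is small.

Martinoli, Seri and Corsi (2024), henceforth MSC, prove bounds of this kind and specialize them to SGD on a finite sum with step sizes of order $i^{-\gamma}$. For $0<\gamma<1$, their Theorem 6 and Remark 9 give the rate $n^{-\min\{\gamma,1-\gamma\}/2}$ for the best iterate, with a logarithmic factor at $\gamma=1/2$. Their Theorem 7 gives $n^{-\gamma/2}$ for the last iterate under strong convexity. In Remark 10 they suggest that the gap between these rates, and the break in the first one, are due to the proof technique.

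We show that their best-iterate bound is indeed not sharp, but that a gap and a break are both present in the true rates. The best iterate is polynomially faster than the last one, and for $K\ge3$ its exponent has a break at $\gamma=2/K$. We make three contributions, all under the assumptions listed in the abstract and stated in Section 4.

First, we prove a local limit theorem. When $\gamma K<2$, the closest approach is much smaller than a single step of the algorithm. A diffusion approximation says nothing at this scale, and the noise of a finite sum has no density and may lie on a lattice. We show that the Gaussian approximation is nevertheless valid on balls of radius $n^{-A}$, for every $A$.

Second, for $K\ge3$ we compute the limit of the probability that the first $n$ iterates avoid a ball of radius $xn^{-\alpha}$ around the minimizer. This gives matching upper and lower bounds for every admissible objective. For $\gamma K>2$ the limit involves a Newtonian capacity. For $\gamma K<2$ it involves the probability that a run of updates cancels to a given order in the step size. That order increases by one each time $\gamma K$ passes below one of $2/3,2/5,2/7,\dots$

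Third, we study low dimensions. For $K=2$ the exponent is $(1+\gamma)/2$. For $K=1$, counting expected visits suggests $1+\gamma/2$. We show that for the mean of two observations the exponent is instead $\min\{1+\gamma/2,\,3/2-\gamma/4\}$.

Section 2 collects notation and classical results. Section 3 describes the algorithm and related work. Section 4 contains the main theorems, and Section 5 applies them to the computation of a mean. Section 6 discusses what remains open. All proofs are in Section 7.

## 2 Notation and Preliminary Results

We write $|\cdot|$ for the Euclidean and operator norms, $x'$ for the transpose, $\dot F$ and $\ddot F$ for the gradient and Hessian, and $\oplus$ for the Minkowski sum. We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^K$, with closed unit ball $\mathsf E$. The positive constants $c,C$ may change from line to line and never depend on time indices. We write $a_n\simeq b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if $c\le a_n/b_n\le C$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

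We use the following known results.

**Lemma 1.**

(i) *(Chung, 1954.) Let $\gamma_k=c_1k^{-\gamma}$ with $0<\gamma<1$, and let $a,b>0$. If $0\le u_k\le(1-b\gamma_k)u_{k-1}+C\gamma_kk^{-a}$ for large $k$, then $u_n=O(n^{-a})$.*

(ii) *(Chung and Fuchs, 1951.) For $K\ge3$, a random walk in $\mathbb R^K$ whose steps have nonsingular covariance tends to infinity almost surely.*

(iii) *(Spitzer, 1964.) For $K\ge3$ and a Brownian motion $W$ with nonsingular covariance $\Sigma$, the limit*
$$\mathrm{Cap}:=\lim_{\Lambda\to\infty}\Lambda^{-1}\,\mathbb E\,\mathrm{vol}\big(W[0,\Lambda]\oplus\mathsf E\big)$$
*exists in $(0,\infty)$. It is $(\det\Sigma)^{1/2}$ times the Newtonian capacity of $\Sigma^{-1/2}\mathsf E$, normalized so that the Euclidean unit ball has capacity $2\pi^{K/2}/\Gamma(K/2-1)$.*

(iv) *(Esseen, 1966; Erdős, 1945.) For a real random variable $X$ and $\varepsilon>0$,*
$$\sup_x\mathbb P\{|X-x|\le\varepsilon\}\le C\varepsilon\int_{|t|\le1/\varepsilon}|\mathbb Ee^{\mathrm itX}|\,dt .$$
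*If $X=\sum_{l=1}^jw_l\xi_l$ with independent uniform signs $\xi_l$ and all $w_l\ge\varepsilon$, the left side is also at most $Cj^{-1/2}$.*

## 3 Description of the Algorithm

### 3.1 Stochastic Gradient Descent on a Finite Sum

Let $F=N^{-1}\sum_{k=1}^NF_k$ on $\mathbb R^K$ have minimizer $\theta^\star$. Let $I_1,I_2,\dots$ be independent and uniform on $\{1,\dots,N\}$. From a fixed point $\theta_0$, the algorithm computes
$$\theta_i=\theta_{i-1}-\gamma_i\dot F_{I_i}(\theta_{i-1}),\qquad\gamma_i=c_1i^{-\gamma},\quad c_1>0,\quad0<\gamma<1.\tag{3.1}$$
This is the scheme of Remarks 9(v) and 10 in MSC. We study
$$M_n:=\min_{0\le i\le n}\|\theta_i-\theta^\star\|$$
as $n\to\infty$, with everything else fixed.

### 3.2 Relation with Other Results

Dimension-free upper bounds on the smallest gradient norm go back to Ghadimi and Lan (2013). Drori and Shamir (2020) give lower bounds on worst-case instances. Jentzen and von Wurstemberger (2018) give matching bounds for the last iterate on quadratic problems. None of these identifies the best-iterate rate for a given objective.

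Asymptotic normality of the last iterate is classical (Fabian, 1968), and Haque et al. (2026) quantify it in Wasserstein distance. Such bounds do not control balls smaller than a step. The closest result to our Theorem 1 is the local limit theorem of Konakov, Mammen and Huang (2023), which concerns Robbins–Monro procedures that have densities. Our proof uses contraction to carry Fourier decay from one band of frequencies to higher ones. This idea comes from the study of self-similar measures (see Lindenstrauss and Varjú, 2016). Here the maps are nonlinear, vary with time and contract only on average.

The closest work to our Theorem 2 is Galatolo and Chrétien (2026). They study hitting times of shrinking targets for a fixed random dynamical system in terms of its stationary measure, with applications to SGD. In (3.1) the step shrinks together with the target, and their relative size produces the different regimes.

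The blocking and last-visit arguments come from extreme value theory (Leadbetter, 1983; O'Brien, 1987; Aldous, 1989). The link between periodic returns and clustering is developed by Freitas, Freitas and Todd (2012). The test functions of Lemma 5 are in the style of Lamperti (1960).

## 4 Theoretical Results

We use four assumptions.

**Smooth** Each $F_k$ is infinitely differentiable on $\mathbb R^K$, and each of its derivatives of order at least two is bounded. We set $L:=\max_k\sup_\theta|\ddot F_k(\theta)|$.

**Hess** $\lambda_{\min}(\ddot F(\theta))\ge m>0$ for all $\theta\in\mathbb R^K$.

**Var** The matrix $\Sigma:=N^{-1}\sum_k\dot F_k(\theta^\star)\dot F_k(\theta^\star)'$ is nonsingular.

**NoHit** $\mathbb P\{\theta_i=\theta^\star\}=0$ for all $i\ge0$.

*Remark 1.* (i) The individual $F_k$ need not be convex. **Smooth** and **Hess** cover full-rank least squares and ridge-penalized logistic regression.

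(ii) **NoHit** prevents $M_n$ from being exactly zero. If $c_1L<1$, every update is injective, so it excludes at most countably many starting points.

Let $H:=\ddot F(\theta^\star)$, and let $\Omega$ be the positive definite solution of $H\Omega+\Omega H=\Sigma$. Let $p_n$ be the density of $\mathcal N(0,\gamma_n\Omega)$, so that
$$p_n(0)=\beta n^{\gamma K/2},\qquad\beta:=(2\pi c_1)^{-K/2}(\det\Omega)^{-1/2}.$$

### 4.1 Local Approximation of the Iterates

**Theorem 1.** *Assume **Smooth**, **Hess** and **Var**, and let $\kappa:=\min\{\gamma/2,1-\gamma\}$. For every $A\ge1$ there is $C_A$ such that the following hold with $e_n:=C_An^{-\kappa/2}p_n(0)$.*

(i) *If $Z$ is an independent standard Gaussian vector, the density $f_n$ of $\theta_n-\theta^\star+n^{-A}Z$ satisfies $\sup|f_n-p_n|\le e_n$.*

(ii) *Let $U,\tilde U$ be Borel sets such that $\tilde U$ contains every point within distance $n^{-A}$ of $U$. Up to negligible terms that do not depend on the sets,*
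$$\mathbb P\{\theta_n-\theta^\star\in U\}\le\int_{\tilde U}(p_n+e_n),\qquad\mathbb P\{\theta_n-\theta^\star\in\tilde U\}\ge\int_U(p_n-e_n).$$

(iii) *If $n^{-A}\le\varepsilon_n=o(\gamma_n^{1/2})$ and $U$ is a bounded Borel set with null boundary, then*
$$\mathbb P\{\theta_n-\theta^\star\in\varepsilon_nU\}=p_n(0)\,\varepsilon_n^K\,(\mathrm{vol}\,U+o(1)).$$

*Remark 2.* No non-lattice or Diophantine condition is imposed on the gradients. Some lower limit on the scale is necessary, because $\theta_n$ takes at most $N^n$ values.

### 4.2 The Best Iterate

For $K\ge3$ define
$$\alpha:=\frac\gamma2+\min\Big\{\frac1K,\frac{1-\gamma}{K-2}\Big\}.$$
The minimum equals $1/K$ exactly when $\gamma K\le2$. In that case put $\nu:=\alpha/\gamma=\frac12+\frac1{\gamma K}\ge1$.

Let $\theta^\star+X_j(s)$ be the $j$-th iterate of SGD started at $\theta^\star$ with *constant* step size $s$. Since $X_j$ is smooth in $s$, Taylor's theorem shows that
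$$Y_j:=\lim_{s\downarrow0}s^{-\nu}X_j(s)$$
exists in $\mathbb R^K\cup\{\infty\}$. For an integer $q\ge1$ let
$$\vartheta_q:=\mathbb P\{\text{there is no }j\ge1\text{ with }X_j(s)=O(s^{q+1})\text{ as }s\downarrow0\}.$$
Finally, for $y>0$ let
$$\lambda(y):=\begin{cases}\beta c_1^2\,\mathrm{Cap}\;y^{K-2},&\gamma K>2,\\[4pt]\displaystyle\beta\int_{y\mathsf E}\mathbb P\{z+c_1^\nu Y_j\notin y\mathsf E\text{ for all }j\ge1\}\,dz,&\gamma K\le2.\end{cases}$$

**Theorem 2.** *Assume **Smooth**, **Hess**, **Var** and **NoHit**, and let $K\ge3$. For every $x>0$,*
$$\lim_{n\to\infty}\mathbb P\{n^\alpha M_n>x\}=\exp\Big\{-\frac1\alpha\int_0^x\frac{\lambda(y)}y\,dy\Big\}.\tag{4.1}$$
*The right side is the survival function of a continuous law on $(0,\infty)$. It has the following explicit forms.*

(a) *If $\gamma K>2$, it equals*
$$\exp\Big\{-\frac{\beta c_1^2\,\mathrm{Cap}}{1+\gamma(K-4)/2}\,x^{K-2}\Big\}.$$

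(b) *If $\frac2{2q+1}<\gamma K<\frac2{2q-1}$ for an integer $q\ge1$, then $\vartheta_q>0$ and it equals*
$$\exp\Big\{-\frac{\beta\,\vartheta_q\,\mathrm{vol}\,\mathsf E}{1+\gamma K/2}\,x^K\Big\}.$$

*The same statements hold for $\min_{0\le i\le n}|\dot F(\theta_i)|$, with $\mathsf E=\{z:|Hz|\le1\}$.*

*Remark 3.* (i) Both $n^\alpha M_n$ and its reciprocal are bounded in probability. Formula (4.1) evaluates the probability bounded in Remark 9(iii) of MSC, at the scale where it tends to neither zero nor one.

(ii) As $K\to\infty$, $\alpha$ decreases to $\gamma/2$. Under our assumptions, $\gamma/2$ is therefore the best exponent valid in all dimensions, although it can be improved in each of them.

(iii) For $K=3$ the exponent increases up to $\gamma=2/3$ and then decreases. For $K=4$ the break is at $\gamma=1/2$, where the bound of MSC has it. Beyond that point the limit law depends on neither $\gamma$ nor $c_1$.

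(iv) The constant $\vartheta_q$ is an extremal index: it corrects for visits that occur in clusters. Since $X_j(s)=-sS_j+O(s^2)$ with $S_j:=\sum_{l\le j}\dot F_{I_l}(\theta^\star)$, the constant $\vartheta_1$ is the probability that the walk $S_j$ never returns to zero. A pass through all $N$ terms is a return, so $\vartheta_1\le1-N!/N^N<1$ for every finite sum.

(v) The theorem describes the trajectory. It does not give a way to recognize the best iterate without evaluating $\dot F$.

In the plane we identify the exponent.

**Theorem 3.** *Assume **Smooth**, **Hess**, **Var** and **NoHit**, and let $K=2$. Then $-\ln M_n/\ln n\to(1+\gamma)/2$ in probability.*

## 5 Applications

We consider the computation of a sample mean, that is, $F_k(\theta)=\frac12|\theta-a_k|^2$. Assumptions **Smooth** and **Hess** hold, and **Var** says that the sample covariance is nonsingular.

The first result shows that infinitely many of the regimes in Theorem 2(b) can be distinct.

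**Proposition 1.** *Let $K\ge3$ and $N=K+1$, and let the $a_k$ be affinely independent. Then $1-\vartheta_q$ is the probability that, for some $j\ge1$, the $N$ sets $\{l\le j:I_l=k\}$ have equal sums of $r$-th powers for each $r=0,\dots,q-1$. Moreover, $\vartheta_q<1$ for all $q$, and $\vartheta_q\uparrow1$.*

Thus the constant in the limit law is determined by the solutions of the Prouhet–Tarry–Escott problem that partition an initial segment of the integers.

On the line, clustering can change the exponent itself.

**Theorem 4.** *Let $K=1$, $N=2$, $a_1=1$ and $a_2=-1$, and assume **NoHit**. Then, in probability,*
$$-\frac{\ln M_n}{\ln n}\to\alpha_1:=\min\Big\{1+\frac\gamma2,\ \frac32-\frac\gamma4\Big\}.$$

*Remark 4.* By Theorem 1, the expected number of visits to $[-\varepsilon,\varepsilon]$ diverges once $\varepsilon n^{1+\gamma/2}\to\infty$. For $\gamma>2/3$ there is thus a polynomial range of radii in which this expectation diverges while the probability of any visit tends to zero.

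## 6 Conclusions

For smooth, strongly convex finite sums with nondegenerate noise, and for $0<\gamma<1$, we have found the limit law of the best iterate when $K\ge3$ and its exponent when $K=2$. This answers the question raised in Remark 10 of MSC in these cases. We have not treated $\gamma=1$, biased gradient estimates, limit laws for $K\le2$, or general objectives for $K=1$. Our estimates are not uniform in $K$ and $N$.

## 7 Proofs

Throughout, $\theta^\star=0$, $G_k:=\dot F_{I_k}$, $\mathcal F_k:=\sigma(I_1,\dots,I_k)$ and $\tau_{i,j}:=\sum_{i<k\le j}\gamma_k$. Let $\Phi_{i,j}$ be the composition of the updates $i+1,\dots,j$. Then $\theta_j=\Phi_{i,j}(\theta_i)$, and $\Phi_{i,j}$ is independent of $\mathcal F_i$. We write $\varphi_n(t):=\mathbb Ee^{\mathrm it'\theta_n}$. Assumptions **Smooth**, **Hess** and **Var** are in force.

### 7.1 Preliminary Lemmas

**Lemma 2.** *For integers $p,r\ge1$ and $i\le j$:*

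(a) $\mathbb E|\theta_n|^{2p}\le C_p\gamma_n^p$.

(b) *$\mathbb E|\Phi_{i,j}(x)-\Phi_{i,j}(y)|^{2p}\le C_pe^{-pm\tau_{i,j}}|x-y|^{2p}$ and $\mathbb E|D\Phi_{i,j}(x)|^{2p}\le C_pe^{-pm\tau_{i,j}}$.*

(c) *$|D^r\Phi_{i,j}|\le C_re^{rL\tau_{i,j}}$ everywhere. For large $i$, the singular values of $D\Phi_{i,j}$ are at least $e^{-2L\tau_{i,j}}$.*

*Proof.* Taylor's formula gives
$$|x-sg|^{2p}\le|x|^{2p}-2ps|x|^{2p-2}x'g+C_p\big(s^2|x|^{2p-2}|g|^2+s^{2p}|g|^{2p}\big).$$
Take $g=G_k(x)$, so that $|g|\le C(1+|x|)$ and $x'\mathbb Eg\ge m|x|^2$. By Young's inequality, for large $k$,
$$\mathbb E\big[|\theta_k|^{2p}\mid\mathcal F_{k-1}\big]\le(1-pm\gamma_k)|\theta_{k-1}|^{2p}+C_p\gamma_k^{p+1}.\tag{7.1}$$
Lemma 1(i) gives (a).

For the difference $x$ of two trajectories, the corresponding $g$ satisfies $|g|\le L|x|$. Hence (7.1) holds without its last term. This proves the first bound in (b), and the second follows by letting $y\to x$ along each coordinate.

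The singular values of the Jacobian of update $k$ lie in $[1-L\gamma_k,1+L\gamma_k]$. This gives the claims on $D\Phi_{i,j}$ in (c). For $r\ge2$, the chain rule and induction on $r$ give
$$|D^r\Phi_{i,k}|\le(1+L\gamma_k)|D^r\Phi_{i,k-1}|+C_r\gamma_ke^{rL\tau_{i,k-1}}.$$
Therefore $|D^r\Phi_{i,j}|\le C_re^{L\tau_{i,j}}\int_0^{\tau_{i,j}}e^{(r-1)Ls}ds$, which proves (c). QED

The next two lemmas control $\varphi_n$ at low and at high frequencies.

**Lemma 3.** *For all $t$, $\;|\varphi_n(t)-e^{-\gamma_nt'\Omega t/2}|\le Cn^{-\kappa}(1+\gamma_n^{1/2}|t|)^3$.*

*Proof.* Let $z_0=0$ and $z_k=(\mathrm{Id}-\gamma_kH)z_{k-1}-\gamma_kG_k(0)$. The difference $d_k=\theta_k-z_k$ satisfies
$$d_k=(\mathrm{Id}-\gamma_kH)d_{k-1}-\gamma_k\big(\dot F(\theta_{k-1})-H\theta_{k-1}\big)-\gamma_k\zeta_k,$$
where $\mathbb E[\zeta_k\mid\mathcal F_{k-1}]=0$ and $|\zeta_k|\le2L|\theta_{k-1}|$. Since $|\dot F(x)-Hx|\le C|x|^2$, Lemma 2(a) gives
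$$\mathbb E|d_k|^2\le(1-m\gamma_k)\mathbb E|d_{k-1}|^2+C\gamma_k^3$$
for large $k$. Hence $\mathbb E|d_n|\le C\gamma_n$.

Let $\Delta_k=\mathrm{Cov}(z_k)-\gamma_k\Omega$. The equation defining $\Omega$ gives
$$\Delta_k=(\mathrm{Id}-\gamma_kH)\Delta_{k-1}(\mathrm{Id}-\gamma_kH)+O(\gamma_k/k+\gamma_k^3),$$
so $|\Delta_n|\le C(n^{-1}+\gamma_n^2)$.

Finally, $z_n=\sum_kB_{k,n}G_k(0)$ with deterministic matrices $B_{k,n}$, and $\sum_k|B_{k,n}|^3\le C\gamma_n^2$ by Lemma 1(i). Replacing each summand by a Gaussian vector with the same covariance changes the characteristic function by at most $C|t|^3\gamma_n^2$. The total error is at most
$$C\big(|t|\gamma_n+|t|^2(n^{-1}+\gamma_n^2)+|t|^3\gamma_n^2\big),$$
which implies the claim. QED

**Lemma 4.** *If $\gamma/2<a<b<\infty$, then $\sup\{|\varphi_n(t)|:n^a\le|t|\le n^b\}$ is negligible.*

*Proof.* **Step 1: the case $b<\gamma$.** Put
$$\omega=\gamma_n^{1/2}|t|,\qquad\ell=\lceil\omega^{-3/2}/\gamma_n\rceil,\qquad i=n-\ell.$$
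Then $\omega\ge cn^{a-\gamma/2}$, $\ell\to\infty$, $\ell=o(n)$ and $\tau:=\tau_{i,n}\asymp\omega^{-3/2}$. Write
$$\theta_n=\theta_i-\sum_{i<k\le n}\gamma_kG_k(\theta_i)+R,\qquad|R|\le L\sum_{i<k\le n}\gamma_k|\theta_{k-1}-\theta_i|.$$
By Lemma 2(a) and Minkowski's inequality, $\mathbb E|t'R|^{2p}\le C_p(\omega\tau)^{2p}\le C_p\omega^{-p}$.

Choose $r_0>0$ such that $\mathrm{Cov}(G_k(x))\succeq\Sigma/2$ for $|x|\le r_0$. Restricting the expectation defining $\varphi_n(t)$ to $\{|\theta_i|\le r_0\}$ has negligible cost. Replacing $e^{\mathrm it'R}$ by its Taylor polynomial of degree $2p-1$ then costs at most $C_p\omega^{-p}$.

Condition on $\theta_i=x$, with $|x|\le r_0$. We approximate $R$ by a sum of terms that each involve few of the indices $I_k$. For $s\in[0,1]$ and $i\le k\le n$, define
$$x_k(s)=x-s\sum_{i<l\le k}\gamma_lG_l(x_{l-1}(s)).$$
These points stay in a bounded set, and for $r\ge1$,
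$$\partial_s^rx_k=-s\sum_{i<l\le k}\gamma_l\,\partial_s^r[G_l(x_{l-1})]-r\sum_{i<l\le k}\gamma_l\,\partial_s^{r-1}[G_l(x_{l-1})].$$
For large $n$ we have $L\tau\le1/2$. The chain rule and induction on $r$ then give two facts:

- $|\partial_s^rx_k(s)|\le C_r\tau^r$ on $[0,1]$.
- $\partial_s^rx_k(0)$ is a sum of at most $C_r\ell^r$ bounded terms, each depending on at most $r$ indices.

Now $R=x_n(1)-x_n(0)-\partial_sx_n(0)$. Hence $R=R_d+O(\tau^{d+1})$, where $R_d=\sum_{r=2}^d\partial_s^rx_n(0)/r!$. Replacing $R$ by $R_d$ in the Taylor polynomial costs at most $C|t|^{2p}\tau^{d+1}$. This is $O(\omega^{-p})$ for a sufficiently large fixed $d$.

We are left with polynomially many terms of polynomially bounded size. Each is a function of at most $2pd$ indices, multiplied by $\prod_ke^{-\mathrm i\gamma_kt'G_k(x)}$. Since $\gamma_k|t|\to0$, the choice of $r_0$ gives
$$|\mathbb Ee^{-\mathrm i\gamma_kt'G_k(x)}|\le e^{-c\gamma_n^2|t|^2}.$$
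Integrating over the other $\ell-2pd$ or more indices therefore gives a factor at most $e^{-c\omega^{1/2}}$, which is negligible. As $p$ is arbitrary, Step 1 follows.

**Step 2: higher frequencies.** Put $\delta=\gamma/(100L)$ and $\eta=m\delta/8$. Suppose that the lemma holds whenever $b<b_0$, for some $b_0\ge\gamma$. We show that $\varphi_n(t)$ is uniformly negligible for $n^{0.9\gamma}\le|t|\le n^{b_0+\eta}$. Since $\eta$ is fixed, this and Step 1 prove the lemma by induction.

Choose $i\simeq n$ with $\tau_{i,n}=\delta\ln n+O(1)$, and let $\Phi=\Phi_{i,n}$. Let $\mathcal G$ be the event that $|D\Phi(x)|\le n^{-2\eta}$ for all $|x|\le2$. Its complement has negligible probability. To see this, apply Lemma 2(b) and Markov's inequality on a grid of mesh $1/n$, and use the bound on $D^2\Phi$ between grid points. On $\mathcal G$, Lemma 2(c) gives
$$c|t|n^{-0.02\gamma}\le|D\Phi(x)'t|\le n^{b_0-\eta},\qquad|x|\le2.\tag{7.2}$$

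Let $\chi$ be a smooth function equal to one on $\{|x|\le1\}$ and supported in $\{|x|<2\}$. Write
$$\chi(x)e^{\mathrm it'\Phi(x)}=\int g(u)e^{\mathrm iu'x}du,\qquad g(u)=(2\pi)^{-K}\int\chi(x)e^{\mathrm i\psi(x)}dx,$$
where $\psi(x)=t'\Phi(x)-u'x$. Since $\Phi$ is independent of $\theta_i$, up to a negligible term we have
$$\varphi_n(t)=\mathbb E\Big[1_{\mathcal G}\int g(u)\varphi_i(u)\,du\Big].$$
The band $n^{0.8\gamma}\le|u|\le2n^{b_0-\eta}$ has polynomial volume, and $|g|\le C$. Its contribution is negligible by the induction hypothesis.

For $u$ outside this band, (7.2) gives
$$|\dot\psi|\ge\mu:=c\big(|t|n^{-0.02\gamma}+|u|\big)$$
on the support of $\chi$. With $w=n^{0.04\gamma}$, Lemma 2(c) gives
$$|D^r\psi|\le C_r|t|n^{0.01r\gamma}\le C_r\mu w^{r-1},\qquad r\ge2.$$
Hence the $r$-th derivatives of the vector field $\dot\psi/|\dot\psi|^2$ are $O(w^r/\mu)$. Integrating by parts $r$ times along this field gives $|g(u)|\le C_r(w/\mu)^r$. The integral of this bound over $u$ is $O(w^rn^{0.88\gamma(K-r)})$. Since $r$ is arbitrary, this contribution is negligible too. QED

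We next estimate returns to a neighborhood of the minimizer.

**Lemma 5.** *Let $0<|p|\le1$ and $p+K>2$, and put $\varrho(x)=(x'\Sigma^{-1}x+h^2)^{1/2}$. There is $A_0\ge1$ such that, for large $n$, $h\ge A_0\gamma_n$, $n/2\le k\le2n$ and all $x$,*
$$\frac1p\Big(\mathbb E\varrho^p(x-\gamma_kG_k(x))-\varrho^p(x)\Big)\ge c\gamma_n^2\varrho^{p-2}(x)-C\gamma_n\varrho^p(x).$$

*Proof.* The function $f=\varrho^p/p$ satisfies $|D^rf|\le C\varrho^{p-r}$ for $r\le3$, and
$$\mathrm{tr}(\Sigma\ddot f)\ge(K+p-2)\varrho^{p-2}.$$
The step has length at most $C\gamma_n(1+\varrho)$. If $A_0$ and $n$ are large, $\varrho$ therefore changes by at most a factor two along it.

Expand $f$ to third order. The mean of the linear term is $O(\gamma_n\varrho^p)$. Since $\mathbb EG_k(x)G_k(x)'=\Sigma+O(\varrho+\varrho^2)$ and $\gamma_n\le\varrho$, the mean of the quadratic term is at least $2c\gamma_n^2\varrho^{p-2}-C\gamma_n\varrho^p$. The remainder is at most $CA_0^{-1}\gamma_n^2\varrho^{p-2}+C\gamma_n\varrho^p$ in absolute value. Taking $A_0$ large completes the proof. QED

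**Lemma 6.** *Let $K\ge3$. For large $n$, $h\ge A_0\gamma_n$ and $1\le\ell\le T\le n$,*
$$\mathbb P\Big\{\min_{\ell\le j\le T}|\theta_{n+j}|\le h\;\Big|\;\mathcal F_n\Big\}\le C\Big(\frac{h^2}{\gamma_n^2\ell}\Big)^{1/4}+C\Big(\frac{h^2}{\gamma_n}\Big)^{1/4}T\gamma_n .$$

*Proof.* Let $V_j=\varrho^{-1/2}(\theta_{n+j})$. Lemma 5 with $p=-1/2$ and Young's inequality give
$$\mathbb E[V_{j+1}\mid\mathcal F_{n+j}]\le V_j+B-c\gamma_n^2V_j^5,\qquad B:=C\gamma_n^{3/4}.$$
The sequence $u_j=\mathbb E[V_j\mid\mathcal F_n]-Bj$ is nonincreasing. While it is positive, Jensen's inequality gives $u_{j+1}\le u_j-c\gamma_n^2u_j^5$, and so $u_{j+1}^{-4}\ge u_j^{-4}+4c\gamma_n^2$. Hence $u_\ell\le C(\gamma_n^2\ell)^{-1/4}$.

The process $V_j+B(T-j)$, $\ell\le j\le T$, is a nonnegative supermartingale with initial conditional mean $u_\ell+BT$. It is at least $ch^{-1/2}$ when $|\theta_{n+j}|\le h$. The maximal inequality gives the result. QED

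Fix $s_0\in(0,1)$ and divide $[s_0n,n]$ into consecutive *periods*, leaving an incomplete one at the end. Each period consists of a *gap* of $\lceil\gamma_n^{-1}\ln^2n\rceil$ times followed by a *block* of $T_n:=\lceil\gamma_n^{-1}\ln^3n\rceil$ times. Let $Q_b(\varepsilon)$ be the probability that the iterates visit $\varepsilon\mathsf E$ during block $b$.

**Lemma 7.** *Let $\varepsilon\ge n^{-2}$. Up to negligible terms, the probability that no block contains a visit to $\varepsilon\mathsf E$ lies between*
$$\prod_b\big(1-Q_b(\varepsilon+2n^{-3})\big)\quad\text{and}\quad\prod_b\big(1-Q_b(\varepsilon-2n^{-3})\big).$$

*Proof.* Restart the algorithm from $0$ at the beginning of each period, with the same indices and step sizes. The restarted trajectories are independent. By Lemma 2(a) and (b), during blocks their mean square distance from the true iterates is at most $Ce^{-m\ln^2n}$. Outside an event of negligible probability, all these distances are thus at most $n^{-3}$ in the norm $\|\cdot\|$. Pass to the restarted trajectories, factor the probability, and pass back in each factor. Each passage changes the radius by at most $n^{-3}$. QED

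### 7.2 Proof of the Local Approximation

*Proof of Theorem 1.* By Fourier inversion,
$$\sup|f_n-p_n|\le\int\Big|\varphi_n(t)e^{-n^{-2A}|t|^2/2}-e^{-\gamma_nt'\Omega t/2}\Big|\,dt .$$
Let $a=\gamma/2+\kappa/(2K+6)$. On $\{|t|\le n^a\}$ we use Lemma 3 and the bound $n^{-2A}|t|^2\le Cn^{-1}\gamma_n|t|^2$. This region contributes at most
$$C\gamma_n^{-K/2}n^{-\kappa}n^{(K+3)(a-\gamma/2)}=C\gamma_n^{-K/2}n^{-\kappa/2}.$$
Outside this region, the integral of the Gaussian characteristic function is negligible. The integral of the other term is negligible by Lemma 4 for $|t|\le n^{A+1}$, and by its exponential factor for $|t|>n^{A+1}$. This proves (i).

Part (ii) follows from (i) with $A+1$ in place of $A$, because $\mathbb P\{|Z|>n\}$ is negligible. For (iii), apply (ii) with $A+1$ to $\varepsilon_nU$ and its inner and outer parallel sets. On these sets $p_n\simeq p_n(0)$ uniformly. QED

We record a consequence. Since
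$$\mathbb P\{|\theta_n|\le\varepsilon\}\,\mathbb P\{|Z|\le1\}\le\mathbb P\{|\theta_n+n^{-3}Z|\le\varepsilon+n^{-3}\},$$
part (i) gives, for all $n\ge1$ and $\varepsilon>0$,
$$\mathbb P\{|\theta_n|\le\varepsilon\}\le C\gamma_n^{-K/2}\varepsilon^K+Cn^{-2}.\tag{7.3}$$

### 7.3 Proofs of the Results on the Best Iterate

Let $r_n=n^{-\alpha}$. Let $v(n,\ell,\varepsilon)$ be the probability that $\theta_k\in\varepsilon\mathsf E$ for some $n\le k<n+\ell$.

**Lemma 8.** *Let $K\ge3$. In (a) and (b), let $n\to\infty$ along any sequence, with $\varepsilon/r_n\to y\in(0,\infty)$.*

(a) *Fix $\Lambda\in\mathbb N$. Let $\ell=\Lambda$ if $\gamma K\le2$, and $\ell\simeq\Lambda\varepsilon^2/\gamma_n^2$ if $\gamma K>2$. Then $n\,v(n,\ell,\varepsilon)/\ell$ has a finite limit $\lambda_\Lambda(y)$. Moreover, $\lambda_\Lambda(y)\to\lambda(y)$ as $\Lambda\to\infty$.*

(b) *If $T\asymp\gamma_n^{-1}\ln^3n$, then $n\,v(n,T,\varepsilon)/T\to\lambda(y)$.*

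(c) *If $\gamma K>2$, $n$ is large, $0<\varepsilon\le r_n$ and $\ell=\lceil\varepsilon^2/\gamma_n^2\rceil$, then*
$$v(n,\ell,\varepsilon)\le C\ell\,\gamma_n^{2-K/2}\varepsilon^{K-2}+Cn^{-2}.$$

*Proof.* **(a), case $\gamma K\le2$.** Here $np_n(0)r_n^K=\beta$ and $r_n=(\gamma_n/c_1)^\nu$. Let $n\le i<n+\Lambda$, and fix the values of the next $\Lambda$ indices. Uniformly over bounded $z$ and $l\le\Lambda$,
$$\Phi_{i,i+l}(r_nz)=r_nz+X_l(\gamma_n)+O(\gamma_nr_n+\gamma_n/n),$$
where $X_l$ is computed with those indices. The error is $o(r_n)$. Hence $\Phi_{i,i+l}(r_nz)/r_n\to z+c_1^\nu Y_l$.

Decompose the event of a visit according to the time $i$ of the last visit in the window. The later indices take finitely many values and are independent of $\theta_i$. Translates of the boundary of $y\mathsf E$ are null sets. Theorem 1(iii) therefore gives
$$n\,v(n,\Lambda,\varepsilon)\to\sum_{j=0}^{\Lambda-1}\beta\int_{y\mathsf E}\mathbb P\{z+c_1^\nu Y_l\notin y\mathsf E\text{ for }1\le l\le j\}\,dz .$$
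The summands decrease to $\lambda(y)$, so their averages converge to $\lambda(y)$.

**(a), case $\gamma K>2$, and (c).** Put
$$Z_j=\sum_{l=1}^j\gamma_{n+l}G_{n+l}(0),\qquad Z^*=\max_{0\le j<\ell}|Z_j|.$$
In both statements $\ell\gamma_n=O(n^{-c})$ and $(\ell-1)\gamma_n^2\le C\varepsilon^2$. By the maximal Hoeffding inequality, $Z^*/\varepsilon$ has uniformly sub-Gaussian tails. The Lipschitz property of $G_k$ gives, for large $n$,
$$|\Phi_{n,n+j}(x)-x+Z_j|\le2L\ell\gamma_n(|x|+Z^*),\qquad0\le j<\ell.\tag{7.4}$$
A visit therefore requires $|\theta_n|\le C(\varepsilon+Z^*)$. Since $Z^*$ is independent of $\theta_n$, (7.3) gives
$$v(n,\ell,\varepsilon)\le C\gamma_n^{-K/2}\varepsilon^K+Cn^{-2}.$$
This proves (c), because there $\varepsilon^2\le\ell\gamma_n^2$.

For (a), we may assume $Z^*\le\varepsilon\ln n$, at negligible cost. Define
$$U(\eta)=\{Z_0,\dots,Z_{\ell-1}\}\oplus(1+\eta)\varepsilon\mathsf E,$$
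and fix a small $\eta>0$. By (7.4), for large $n$ a visit occurs if $\theta_n\in U(-\eta)$, and only if $\theta_n\in U(\eta)$. These sets are independent of $\theta_n$ and lie in a ball of radius $C\varepsilon\ln n=o(\gamma_n^{1/2})$ around zero. By Theorem 1(ii), up to negligible terms, the probability of a visit given the later indices lies between
$$(1-o(1))\,p_n(0)\,\mathrm{vol}\,U(-2\eta)\quad\text{and}\quad(1+o(1))\,p_n(0)\,\mathrm{vol}\,U(2\eta).$$

As $\gamma K>2$, we have $\varepsilon/\gamma_n\to\infty$. By Donsker's theorem, the set $\{Z_j/\varepsilon:j<\ell\}$ converges in law to $W[0,\Lambda]$ in the Hausdorff metric. The volume of $S\oplus s\mathsf E$ is continuous in the compact set $S$ and in $s>0$, because positive level sets of a distance function are null. The rescaled volumes are bounded by $C(1+Z^*/\varepsilon)^K$, so they are uniformly integrable. Letting $n\to\infty$ and then $\eta\downarrow0$ gives
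$$v(n,\ell,\varepsilon)\simeq p_n(0)\,\varepsilon^K\,\mathbb E\,\mathrm{vol}(W[0,\Lambda]\oplus\mathsf E).$$
Since $np_n(0)\gamma_n^2r_n^{K-2}=\beta c_1^2$, Lemma 1(iii) completes the proof of (a).

**(b).** Part (a) holds along every sequence, so it holds uniformly over windows that start in $[n,n+T]$. Also $T/\ell\to\infty$. Covering the interval by windows of length $\ell$ gives
$$\limsup n\,v(n,T,\varepsilon)/T\le\lambda_\Lambda(y).$$

For the lower bound, separate the windows by $\lceil\ell/\sqrt\Lambda\rceil$ unused times. Apply Lemma 6 at the end of a window, with $h=C\max\{\varepsilon,\gamma_n\}$. Since $h^2/\gamma_n=O(n^{-c})$, the conditional probability of a visit in a later window is at most $C_y\Lambda^{-1/8}+o(1)$. Summing over the last window that contains a visit gives
$$\liminf n\,v(n,T,\varepsilon)/T\ge\lambda_\Lambda(y)\,\frac{1-C_y\Lambda^{-1/8}}{1+2\Lambda^{-1/2}}.$$
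Let $\Lambda\to\infty$ in both bounds. QED

*Proof of Theorem 2.* Let $\varepsilon=xr_n$, and consider the periods of Lemma 7. By Lemma 8(a) with $\Lambda=1$, the probability of a visit in a gap or in the incomplete period is $O(1/\ln n+T_n/n)=o(1)$.

If block $b$ starts at a time $i$ with $i/n\to s\in[s_0,1]$, then $\varepsilon/r_i\to xs^\alpha$. Lemma 8(b) gives
$$\frac n{T_n}\,Q_b(\varepsilon\pm2n^{-3})\to\frac{\lambda(xs^\alpha)}s .$$
Since this holds along every such sequence of blocks, the left side is uniformly bounded. Dominated convergence and Lemma 7 yield
$$\mathbb P\{\text{no visit to }\varepsilon\mathsf E\text{ in }[s_0n,n]\}\to\exp\Big\{-\int_{s_0}^1\lambda(xs^\alpha)\frac{ds}s\Big\}.\tag{7.5}$$

It remains to discard early times. Fix a large $i_0$. By **NoHit**, the probability of a visit before $i_0$ tends to zero. If $\gamma K\le2$, summing (7.3) bounds the probability of a visit in $[i_0,s_0n]$ by
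$$Cx^Ks_0^{1+\gamma K/2}+C/i_0.$$
If $\gamma K>2$, take $s_0$ so small that $xs_0^\alpha\le1$, and cover $[i_0,s_0n]$ by consecutive windows as in Lemma 8(c). The probability is then at most
$$C\varepsilon^{K-2}\sum_{i\le2s_0n}\gamma_i^{2-K/2}+C/i_0\le Cx^{K-2}s_0^{1+\gamma(K-4)/2}+C/i_0.$$
Both exponents of $s_0$ are positive. Letting $i_0\to\infty$ and $s_0\downarrow0$, and substituting $y=xs^\alpha$ in (7.5), proves (4.1).

We now check that the limit is a law on $(0,\infty)$. The integral converges at zero, because $\lambda(y)\le Cy^{K-2}$ for $y\le1$. The function $\lambda$ is nondecreasing by Lemma 8(b), so the integral diverges at infinity provided that $\lambda>0$. There are three cases.

- If $\gamma K>2$, positivity follows from Lemma 1(iii).
- If $\gamma K<2$, then $\nu>1$ and $Y_j=\infty$ whenever $S_j\ne0$. Hence $\lambda(y)\ge\beta\vartheta_1y^K\mathrm{vol}\,\mathsf E$, and $\vartheta_q\ge\vartheta_1>0$ by Lemma 1(ii).
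- If $\gamma K=2$, then $Y_j=-S_j$. If $\lambda(y)=0$, the walk $z-c_1S_j$ would return to $y\mathsf E$ almost surely from almost every $z\in y\mathsf E$. As the $S_j$ take countably many values, it would return infinitely often from almost every such $z$. This contradicts Lemma 1(ii).

Formula (a) follows by integration. In case (b) we have $q<\nu<q+1$. Thus $Y_j=0$ if $X_j(s)=O(s^{q+1})$, and $Y_j=\infty$ otherwise. This gives $\lambda(y)=\beta\vartheta_qy^K\mathrm{vol}\,\mathsf E$, and (b) follows.

Finally, $|\dot F(z)|\ge m|z|$ and $\dot F(z)=Hz+O(|z|^2)$. For the norm $\|z\|=|Hz|$, the ratio $\min_{i\le n}|\dot F(\theta_i)|/M_n$ therefore tends to one in probability. QED

For $K\le2$ we use a cruder estimate. Let $n^{-2}\le\varepsilon=o(\gamma_n^{1/2})$. Suppose that $\Gamma_n$ bounds the expected number of visits to $\varepsilon\mathsf E$ during $[k,k+T_n)$, from any state in $\varepsilon\mathsf E$ at any time $k\in[n/2,n]$. Take $s_0=1/2$. By Theorem 1(iii), the expected number of visits to $\frac\varepsilon2\mathsf E$ in a block is at least $cT_n\gamma_n^{-K/2}\varepsilon^K$. By conditioning at the first visit, it is at most $Q_b(\varepsilon/2)\Gamma_n$. Lemma 7 gives
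$$\mathbb P\{M_n>\varepsilon\}\le\exp\big\{-cn\gamma_n^{-K/2}\varepsilon^K/\Gamma_n\big\}+o(1).\tag{7.6}$$

*Proof of Theorem 3.* Fix a small $\eta>0$. Summing (7.3) and using **NoHit** as above gives $\mathbb P\{M_n\le n^{-(1+\gamma)/2-\eta}\}\to0$.

Now let $\varepsilon=n^{-(1+\gamma)/2+\eta}$, which is $o(\gamma_n)$. Start from a point of $\varepsilon\mathsf E$ at a time $k\in[n/2,n]$. Use Lemma 5 with a small $p>0$ and $h=A_0\gamma_n$. By (7.1), $\mathbb E\varrho^2(\theta_{k+j})\le C\gamma_n$ for $j\le T_n$. Summing the inequality of Lemma 5 gives
$$c\gamma_n^2\sum_{j<T_n}\mathbb E\varrho^{p-2}(\theta_{k+j})\le C\gamma_n^{p/2}(1+T_n\gamma_n).$$
At a visit, $\gamma_n^2\varrho^{p-2}\ge c\gamma_n^p$. We may therefore take $\Gamma_n=C\gamma_n^{-p/2}\ln^3n$. Since $n\gamma_n^{-1}\varepsilon^2\asymp n^{2\eta}$, the right side of (7.6) tends to zero when $p\le\eta$. QED

### 7.4 Proofs of the Applications

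*Proof of Proposition 1.* Center the $a_k$, so that $\sum_ka_k=0$. Up to scaling, this is their only linear relation. We have
$$X_j(s)=s\sum_{l=1}^j(1-s)^{j-l}a_{I_l}.$$
This is $O(s^{q+1})$ if and only if $\sum_ll^ra_{I_l}=0$ for $r=0,\dots,q-1$. That is the stated condition on power sums.

Prouhet's theorem (see Wright, 1959) gives a partition of $\{1,\dots,N^q\}$ into $N$ sets with equal power sums of all degrees below $q$. Hence $\vartheta_q<1$.

By Lemma 1(ii), almost surely only finitely many $X_j$ are $O(s^2)$. Each is a nonzero polynomial, since $X_j(1)=a_{I_j}\ne0$. Their orders of vanishing are therefore bounded almost surely, and $\vartheta_q\uparrow1$. QED

*Proof of Theorem 4.* We may take $\|\cdot\|=|\cdot|$. The recursion is $\theta_k=(1-\gamma_k)\theta_{k-1}+\gamma_k\xi_k$, with independent uniform signs $\xi_k$. Hence
$$\theta_{k+j}=\theta_k\prod_{l=1}^j(1-\gamma_{k+l})+\sum_{l=1}^jw_l\xi_{k+l},\qquad w_l=\gamma_{k+l}\prod_{l<r\le j}(1-\gamma_{k+r}).$$
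We have $1-w_l/w_{l+1}=\gamma_{k+l+1}+O(1/k)$. For large $k$ and $j\le2/\gamma_k$, it follows that
$$w_l\asymp\gamma_k,\qquad w_{l+1}-w_l\asymp\gamma_k^2.\tag{7.7}$$

Put
$$D_n(\varepsilon)=\min\{n^{1+\gamma/2}\varepsilon,\ n^{1-\gamma/6}\varepsilon^{2/3}\}.$$
Then $D_n(n^{-\alpha_1-\eta})\to0$ and $D_n(n^{-\alpha_1+\eta})\ge n^{2\eta/3}$ for $\eta>0$. Since $\alpha_1>5\gamma/4$, we can fix $\eta$ so small that both radii are $o(\gamma_n^{5/4})$.

**Lower bound on $M_n$.** Let $\varepsilon=n^{-\alpha_1-\eta}$ and $i_0\le i\le n$, with $i_0$ large. Put $R=\varepsilon/\gamma_i^2$ and $J=\lfloor c_0R^{2/3}\rfloor$, where $c_0$ is a small constant. Then $J\le C\gamma_i^{-1/2}$, so (7.7) applies over $J$ steps.

Suppose that $|\theta_k|\le\varepsilon$ at a time $k\in[i,2i]$. There is an absolute constant $B$ such that, with probability at least $1/2$, the walk $\sum_{l\le j}\xi_{k+l}$, $0\le j\le J$, stays within $B\sqrt J$ of zero and has at least $\sqrt J/B$ zeros. This follows from Kolmogorov's inequality and the half-normal limit law for the number of zeros (Feller, 1968, Chapter III). At each such zero, summation by parts and (7.7) give
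$$|\theta_{k+j}|\le\varepsilon+CB\gamma_i^2J^{3/2}\le2\varepsilon,$$
provided that $c_0$ is small enough.

Given a first visit at time $k$, the expected number of visits to $[-2\varepsilon,2\varepsilon]$ in $[i,3i]$ is thus at least $c\max\{1,R^{1/3}\}$. By (7.3),
$$\mathbb P\Big\{\min_{i\le k\le2i}|\theta_k|\le\varepsilon\Big\}\le\frac{C(i\gamma_i^{-1/2}\varepsilon+i^{-1})}{\max\{1,R^{1/3}\}}\le CD_i(\varepsilon)+\frac Ci .$$
Summing over $i=i_0,2i_0,4i_0,\dots$ up to $n$ gives $CD_n(\varepsilon)+C/i_0$. With **NoHit**, this proves $\mathbb P\{M_n\le\varepsilon\}\to0$.

**Upper bound on $M_n$.** Let $\varepsilon=n^{-\alpha_1+\eta}$ and $R=\max\{\varepsilon/\gamma_n^2,R_0\}$, where $R_0$ is a large constant. Consider the weights in (7.7) for $n/2\le k\le2n$ and $2\le j\le1/\gamma_n$. For $0<|t|\le1/(R\gamma_n^2)$, set
$$\sigma(t)=\sum_{l\le j}\sin^2(w_lt),\qquad\mu(t)=j\min\{1,j^2\gamma_n^4t^2\}.$$
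By (7.7) and the choice of $R_0$, there is an integer $d\in[1,j/2]$ such that
$$d\asymp\min\{j,1/(\gamma_n^2|t|)\},\qquad(w_{l+d}-w_l)|t|\le1\quad\text{for }l\le j-d.$$
Apply $\sin^2u+\sin^2v\ge\frac12\sin^2(u-v)$ to the pairs $(w_lt,w_{l+d}t)$. This gives $\sigma(t)\ge c\mu(t)$. Also $j\sin^2(w_1t)\le2\sigma(t)+C\mu(t)$. Therefore
$$\prod_{l\le j}|\cos(w_lt)|\le e^{-\sigma(t)/2}\le e^{-cj}+e^{-cj\sin^2(w_1t)}\,e^{-cj^3\gamma_n^4t^2}.$$
The integral of $e^{-cj\sin^2(w_1t)}$ over one period is at most $C/(\gamma_n\sqrt j)$. The maxima of the Gaussian factor over successive periods sum to at most $C(1+\gamma_n^{-1}j^{-3/2})$. Both parts of Lemma 1(iv), with radius $R\gamma_n^2$, now give
$$\mathbb P\{|\theta_{k+j}|\le\varepsilon\mid\mathcal F_k\}\le C\min\big\{j^{-1/2},\ Rj^{-2}+R\gamma_nj^{-1/2}\big\}.$$

For $k\le n$ and $1/\gamma_n<j\le T_n$, apply this estimate to the last $\lfloor1/\gamma_n\rfloor$ steps. It gives the bound $CR\gamma_n^{3/2}$. Summing over $j$, the expected number of visits in $T_n$ steps is at most
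$$CR^{1/3}+CR\gamma_n^{1/2}\ln^3n.$$
Since $R\le\gamma_n^{-3/4}$ for large $n$, we may take $\Gamma_n=CR^{1/3}\ln^3n$. Then (7.6) gives
$$\mathbb P\{M_n>\varepsilon\}\le\exp\{-cD_n(\varepsilon)/\ln^3n\}+o(1)\to0 .$$
As $\eta$ is arbitrarily small, the theorem follows. QED

## References

D. Aldous. *Probability Approximations via the Poisson Clumping Heuristic*. Springer, 1989.

K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 25:463–483, 1954.

K. L. Chung and W. H. J. Fuchs. On the distribution of values of sums of random variables. *Memoirs of the American Mathematical Society*, 6, 1951.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. In *Proceedings of the 37th International Conference on Machine Learning*, 2020.

P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902, 1945.

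C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 5:210–216, 1966.

V. Fabian. On asymptotic normality in stochastic approximation. *Annals of Mathematical Statistics*, 39:1327–1332, 1968.

W. Feller. *An Introduction to Probability Theory and Its Applications*, volume I. Wiley, third edition, 1968.

A. C. M. Freitas, J. M. Freitas, and M. Todd. The extremal index, hitting time statistics and periodicity. *Advances in Mathematics*, 231:2626–2665, 2012.

S. Galatolo and S. Chrétien. Distribution of hitting times for dissipative random dynamical systems on $\mathbb R^d$, with application to stochastic gradient descent. arXiv:2609.30274, 2026.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23:2341–2368, 2013.

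S. U. Haque, Z. Wang, Z. Zhang, and S. T. Maguluri. How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906, 2026.

A. Jentzen and P. von Wurstemberger. Lower error bounds for the stochastic gradient descent optimization algorithm: Sharp convergence rates for slowly and fast decaying learning rates. arXiv:1803.08600, 2018.

V. Konakov, E. Mammen, and L. Huang. Local limit theorems and strong approximations for Robbins–Monro procedures. arXiv preprint, 2023.

J. Lamperti. Criteria for the recurrence or transience of stochastic process. I. *Journal of Mathematical Analysis and Applications*, 1:314–330, 1960.

M. R. Leadbetter. Extremes and local dependence in stationary sequences. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65:291–306, 1983.

E. Lindenstrauss and P. P. Varjú. Random walks in the group of Euclidean isometries and self-similar measures. *Duke Mathematical Journal*, 165:1061–1127, 2016.

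M. Martinoli, R. Seri, and F. Corsi. Generalized optimization algorithms for complex models. LEM Working Paper 2024/18, Scuola Superiore Sant'Anna, 2024.

G. L. O'Brien. Extreme values for stationary and Markov sequences. *Annals of Probability*, 15:281–291, 1987.

F. Spitzer. Electrostatic capacity, heat flow, and Brownian motion. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 3:110–121, 1964.

E. M. Wright. Prouhet's 1851 solution of the Tarry–Escott problem of 1910. *American Mathematical Monthly*, 66:199–201, 1959.
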